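\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\nm}{\underline{\nu}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}

\title{\bf The critical stepsize ratio of SSP Q-learning\\ for average cost MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SSP Q-learning updates its estimate of the optimal average cost more slowly than its Q-factors. We determine how much more slowly it must do so. There is an explicit ratio $\eta^*$, computed from one optimal policy and its sampling frequencies, up to which the algorithm converges and obeys a concentration bound, however badly the suboptimal policies behave. The ratio is exact: above it, two added states that the optimal policy never enters can make the iterates oscillate forever, even when the solution is locally stable.
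\end{abstract}

\section{Introduction}

Q-learning \cite{Watkins} solves the dynamic programming equation of a discounted Markov decision process (MDP) by stochastic approximation. Its analysis rests on a contraction property that average cost problems lack. Abounadi, Bertsekas and Borkar \cite{ABB} gave two algorithms for such problems. One, RVI Q-learning, subtracts a reference Q-factor at every step. The other, SSP Q-learning, builds on a scheme of Bertsekas \cite{Bert}. It stops the chain at a reference state, subtracts a guess $\lambda$ from the running cost, and corrects the guess with a smaller stepsize. If every policy reaches the reference state, contraction is restored for frozen $\lambda$.

Haque and Borkar \cite{HB} used this contraction to prove a concentration bound when the ratio of the two stepsizes tends to zero. Their bound has a term proportional to the ratio, and their experiments show transient oscillations. A sufficiently small constant step for $\lambda$ is enough in the deterministic scheme \cite{Bert}. Chandak, Haque and Bambos \cite{CHB} showed that a sufficiently small constant ratio gives SSP Q-learning an $O(1/n)$ mean square error. See \cite{SBM} for recent concentration bounds for general projected two time scale iterations.

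The constants in \cite{HB} and the permitted ratio in \cite{CHB} are governed by the policy that is slowest to return to the reference state, however costly that policy is. We ask which policies really limit the ratio, and what the limit is. It turns out that one optimal policy suffices. Let $T_1<\dots<T_\tau$ be the jump times of its excursion from the reference state, when each state-action pair fires at the frequency with which it is sampled. The limit is
\[
\eta^*=\max_{r>0}\ \frac{r}{\EE\big[e^{rT_1}+\dots+e^{rT_\tau}\big]}.
\]
Theorem~\ref{th:conv} proves concentration and convergence for every ratio up to and including $\eta^*$. Suboptimal policies may avoid the reference state altogether, so there need be no contraction. When there is one, $\eta^*$ can exceed the ratio permitted in \cite{CHB} by a factor exponential in the number of states. Theorem~\ref{th:sharp} shows that $\eta^*$ cannot be increased for any optimal chain. To our knowledge this is the first exact threshold for the algorithm.

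The number $\eta^*$ is the point of critical damping of a linear delay equation. The link between real characteristic roots and non-oscillation of such equations is classical \cite{GL,Philos,SM}, and Lemma~\ref{lem:ceiling} is akin to the exponential ordering of \cite{ST}. Bounding Q-factors from one side by those of a fixed policy is also familiar \cite{YB}. Our contribution is that this linear non-oscillation threshold is the exact global convergence threshold of the nonlinear algorithm. For related algorithms, \cite{AZ} characterizes the stable gains of the linear mean dynamics of differential TD learning, and \cite{KCSB} bounds the error of synchronous RVI Q-learning using hitting times of optimal policies and a suboptimality gap.

The algorithm is recalled in Section II. The two theorems are stated in Section III and proved in Section IV. Section V works out examples and compares the algorithm with RVI Q-learning.

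\section{Background}

\subsection{Preliminaries}

Let $\{X_n\}$ be a controlled Markov chain on $S=\{1,\dots,d\}$ with actions $\{Z_n\}$, transition probabilities $p(j|i,u)$ and running cost $k(i,u)$. Each state has finitely many actions, and $\cY$ is the set of state-action pairs. Throughout, $\|\cdot\|$ is the unweighted max-norm. Products and inequalities of vectors are componentwise, and a scalar added to a vector is added to each component.

We assume that the MDP is communicating, i.e., each state can be reached from each other state under some policy. Then the optimal average cost $\beta$ does not depend on the initial state, and the equations
\begin{equation}\label{eq:dp}
Q^*(i,u)=k(i,u)-\beta+\sum_jp(j|i,u)V^*(j),\qquad V^*(i)=\min_uQ^*(i,u)
\end{equation}
have a solution \cite{Puterman}. Fix a reference state $i_0$ and a solution with $V^*(i_0)=0$. Let $A(i,u)=Q^*(i,u)-V^*(i)\ge0$. An action is \emph{greedy} if $A(i,u)=0$. A stationary policy is greedy if it uses only greedy actions, and such a policy is optimal from every state. Let $\tau=\min\{n\ge1:X_n=i_0\}$. A stationary policy is \emph{proper} if $\tau<\infty$ a.s.\ from every state.

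\subsection{SSP Q-learning}

The algorithm of \cite{ABB,HB}, with a constant ratio $\eta>0$ between the stepsizes, is
\begin{align}
Q_{n+1}(i,u)&=Q_n(i,u)+a(n)I\{X_n=i,Z_n=u\}\nonumber\\
&\qquad\times\Big(k(i,u)+I\{X_{n+1}\ne i_0\}\min_{u'}Q_n(X_{n+1},u')-\lambda_n-Q_n(i,u)\Big),\label{eq:algQ}\\
\lambda_{n+1}&=\Gamma\big(\lambda_n+\eta\,a(n)f(Q_n)\big),\qquad f(Q)=\min_uQ(i_0,u).\label{eq:algL}
\end{align}
Here $\Gamma$ projects onto $[-g,g]$, where $|\beta|<g\le\infty$, and $g=\infty$ means no projection. The initial values $Q_0$ and $\lambda_0\in[-g,g]$ are deterministic.

Write $x_n=\lambda_n-\beta$, and for $E\in\mathbb R^{\cY}$ let
\[
\Psi(E)(i,u)=\sum_{j\ne i_0}p(j|i,u)\min_{u'}\big(A(j,u')+E(j,u')\big).
\]
The map $\Psi$ is monotone and nonexpansive, and $\Psi(0)=0$. By \eqref{eq:dp}, averaging the large bracket in \eqref{eq:algQ} over the next state gives the $(i,u)$ component of
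\[
G_n=\Psi(Q_n-Q^*)-(Q_n-Q^*)-x_n .
\]

\section{Main Result}

We work under the following assumptions.

\begin{itemize}
\item Every greedy policy is proper. Nothing is assumed about the other policies.

\item Given $\cF_n=\sigma(X_0,Z_0,\dots,Z_{n-1},X_n)$, the action $Z_n$ has law $\phi_{Q_n}(\cdot|X_n)$. The sampling policy $\phi_Q(u|i)$ is Lipschitz in $Q$ and bounded below by a positive constant. We call it \emph{fixed} if it does not depend on $Q$. Let $p_Q$ be the irreducible transition matrix that it induces on $S$, with stationary law $\pi_Q$. The sampling frequencies are
\[
\nu(i,u)=\inf_Q\pi_Q(i)\phi_Q(u|i),\qquad \nm=\min_{i,u}\nu(i,u)>0 .
\]

\item $a(n)=a_0(n+N)^{-q}$, where $0<q\le1$ and $1\le a_0\le N^q$. We put $b_l(n)=\sum_{j=l}^{n-1}a(j)$ and call it the time elapsed between steps $l$ and $n$.
\end{itemize}

For a greedy policy $v$, let $S_v$ be the recurrent class of $i_0$. For $i,j\in S_v$ put $\nu^v(i)=\nu(i,v(i))$ and $P^v(i,j)=p(j|i,v(i))I\{j\ne i_0\}$. Run the chain under $v$ in continuous time, waiting at $i$ for an exponential time of rate $\nu^v(i)$. Let $T_1<T_2<\cdots$ be the jump times, self-transitions included. Define
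\begin{equation}\label{eq:eta}
w_r(i)=\EE_i\Big[\sum_{l=1}^{\tau}e^{rT_l}\Big],\qquad
\eta(v)=\max_{r>0}\frac{r}{w_r(i_0)},\qquad
\eta^*=\max_{v\ \mathrm{greedy}}\eta(v).
\end{equation}
The maximum over $r$ is attained, because $w_r(i_0)\ge1$ is lower semicontinuous in $r$, finite for small $r$, and infinite for $r\ge\nu^v(i_0)$. Fix $v$ with $\eta(v)=\eta^*$. Let $m(i)=\EE_i[\tau]$ under $v$ for $i\in S_v$, and $m_0=m(i_0)$. We shall see that
\begin{equation}\label{eq:size}
\frac{\min_i\nu^v(i)}{4m_0\|m\|}\ \le\ \eta^*\ \le\ \frac1{e\,\EE_{i_0}[T_1+\dots+T_\tau]} .
\end{equation}

Let $h(i,u)$ be the largest mean of $\tau$ when the first pair is $(i,u)$ and all later actions are greedy. Since the greedy policies are proper, $h$ is finite and satisfies \cite{BT}
\begin{equation}\label{eq:h}
h(i,u)=1+\sum_{j\ne i_0}p(j|i,u)\max_{u'\ \mathrm{greedy}}h(j,u').
\end{equation}
Let $H=\|h\|$, and let $\Delta$ be the least positive value of $A$, with $\Delta=\infty$ if there is none. Finally, set
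\begin{gather*}
\kappa=1+\eta/\nm,\qquad \Lambda=12\kappa H\,(8H+3\eta^{-2}),\\
t^*(R,\delta)=\frac{12}{\eta^2\nm}\Big(1+\frac{HR}{\Delta}\Big)+\Big(\frac3\eta+\frac{2H}{\nm}\Big)\log\frac{\Lambda R}{\delta}.
\end{gather*}

\begin{theorem}\label{th:conv}
Let $0<\eta\le\eta^*$.

(a) There is a constant $D>0$, depending only on $\phi$ and the sampling chains $p_Q$, with the following property. Let $0<\delta\le\min\{R,\Delta/(8H)\}$ and $J=1+\|Q^*\|+\Lambda R$, and let $n_0$ satisfy $a(n_0)\le D\delta/J^2$. On the event that $\|Q_{n_0}-Q^*\|\le R$ and $|\lambda_{n_0}-\beta|\le R$, the inequalities
\begin{gather}
\lambda_n-\beta\le2\delta+\frac{2R}{\eta m_0}\,e^{-\eta m_0b_{n_0}(n)}\quad\text{for all }n\ge n_0,\label{eq:main1}\\
|\lambda_n-\beta|\le41\kappa H\delta,\quad \|Q_n-Q^*\|\le44\kappa H^2\delta\quad\text{for all $n$ with }b_{n_0}(n)\ge t^*(R,\delta)\label{eq:main2}
\end{gather}
hold together with conditional probability, given $\cF_{n_0}$, at least
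\[
1-2|\cY|\sum_{n\ge n_0}e^{-D\delta^2/(J^2a(n))}.
\]

(b) If $g<\infty$ and $q>2/3$, then $(Q_n,\lambda_n)\to(Q^*,\beta)$ a.s. If in addition $q<1$, or $q=1$ and $a_0$ is large enough, then
\[
\|Q_n-Q^*\|+|\lambda_n-\beta|=O\big(\sqrt{n^{-q}\log n}\big)\quad\text{a.s.}
\]
\end{theorem}

The converse stays within the class of MDPs whose policies are all proper.

\begin{theorem}\label{th:sharp}
Take any communicating MDP in which every stationary policy is proper and the greedy policy is unique. Let the sampling policy be fixed, let $g<\infty$, and let $\vartheta>1$. One can add two states, reached through one new action at $i_0$, and choose a fixed sampling policy for the enlarged MDP, so that the following hold.

(a) Every stationary policy is still proper and $\beta$ is unchanged. The greedy policy is still unique, and is unchanged on the old states. The frequencies of the old pairs are all multiplied by the same factor.

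(b) Let $\eta=\vartheta\eta^*$, with $\eta^*$ computed in the enlarged MDP, and start from $Q_0=Q^*$, $\lambda_0=-g$. There is $c>0$ such that, for all $a_0$ and $q$,
\[
\lim_{N\to\infty}\PP\Big(\liminf_n\lambda_n\le\beta-c,\ \ \limsup_n\lambda_n\ge\beta+c\Big)=1 .
\]
\end{theorem}

Thus, for any prescribed optimal chain and relative frequencies on it, the ratio $\vartheta\eta^*$ guarantees convergence for all MDPs with these data if and only if $\vartheta\le1$. A particular MDP may of course tolerate a larger ratio. Starting Theorem~\ref{th:sharp} from a single state gives a counterexample with three states.

\section{Proof}

We first separate out the noise, using the averaging device of \cite{Tsi} and the Poisson equation as in \cite{CBD}. Let $\nu_n(i,u)=\pi_{Q_n}(i)\phi_{Q_n}(u|i)$, so that $\nu\le\nu_n\le1$. Define $\xi_n$ and $W_n$ by
\[
Q_{n+1}=Q_n+a(n)(\nu_nG_n+\xi_n),\qquad W_{n+1}=(1-a(n))W_n+a(n)\xi_n,\quad W_{n_0}=0 .
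\]
Then $W_n=\sum_{l=n_0}^{n-1}\omega_{l,n}\xi_l$, where $\omega_{l,n}=a(l)\prod_{j=l+1}^{n-1}(1-a(j))$. These weights sum to at most one. They are nondecreasing in $l$, because $1/a(l+1)-1/a(l)\le1$. Hence $\omega_{l,n}\le a(n-1)$ and $\sum_l\omega_{l,n}^2\le a(n-1)$.

\begin{lemma}\label{lem:noise}
Let $\eta>0$ be arbitrary, and let $J_n\ge1+\|Q^*\|$ be deterministic and nondecreasing. Let $n^\dagger$ be the first $n\ge n_0$ with $\max\{\|Q_n-Q^*\|,|x_n|\}>J_n$. Put
$\Theta_n=a(n-1)J_n+\sum_l\omega_{l,n}a(l)J_l^2$.
There is a constant $C_0$, depending only on $\phi$, the chains $p_Q$ and $\max\{1,\eta\}$, such that for $n>n_0$ and $s>0$,
\[
\PP\big(n\le n^\dagger,\ \|W_n\|>s+C_0\Theta_n\ \big|\ \cF_{n_0}\big)\le2|\cY|\,e^{-s^2/(C_0J_n^2a(n-1))}.
\]
\end{lemma}

\begin{proof}
Fix a component $(i,u)$ and omit it from the notation. Let $\psi_Q:S\to\mathbb R$ solve
\[
\psi_Q-p_Q\psi_Q=\phi_Q(u|i)\big(I\{\cdot=i\}-\pi_Q(i)\big),\qquad\psi_Q(i_0)=0 .
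\]
As a function of the sampling probabilities, $\psi_Q$ is rational and has no pole on the compact convex set defined by their lower bound. So it is bounded and Lipschitz in $Q$. We have $\EE[\xi_l|\cF_l]=G_l(\psi_{Q_l}-p_{Q_l}\psi_{Q_l})(X_l)$. With $\zeta_l=G_l\psi_{Q_l}(X_l)$, this gives
\[
\xi_l=M_{l+1}+(\zeta_l-\zeta_{l+1})+\big(G_{l+1}\psi_{Q_{l+1}}-G_l\psi_{Q_l}\big)(X_{l+1}),
\]
where $M_{l+1}$ is a martingale difference. For $l<n^\dagger$ the iterates move by $O(a(l)J_l)$ in one step. So $M_{l+1}$, $\zeta_l$ and $\zeta_{l+1}$ are $O(J_l)$, and the last term is $O(a(l)J_l^2)$.

Multiply by $\omega_{l,n}$ and sum. Since the weights are monotone, summation by parts bounds the telescoping part by $O(a(n-1)J_n)$. The last terms give the rest of $\Theta_n$. Apply the Azuma--Hoeffding inequality to $\sum_l\omega_{l,n}M_{l+1}I\{l<n^\dagger\}$, and take a union bound over the components.
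\end{proof}

If $J_n\equiv J$, then $\Theta_n\le2J^2a(n_0)$. So whenever $4C_0J^2a(n_0)\le s$,
\begin{equation}\label{eq:noise}
\PP\big(\|W_n\|\le s\text{ for all }n_0\le n\le n^\dagger\ \big|\ \cF_{n_0}\big)\ge1-2|\cY|\sum_{n\ge n_0}e^{-s^2/(4C_0J^2a(n))}.
\end{equation}
The corrected error $E_n=Q_n-Q^*-W_n$ satisfies
\begin{equation}\label{eq:rec}
E_{n+1}=E_n+a(n)\nu_n\big(\Psi(E_n)-E_n-x_n+\varepsilon_n\big),
\end{equation}
where $\varepsilon_n=\Psi(E_n+W_n)-\Psi(E_n)+(1/\nu_n-1)W_n$. Thus $\|\varepsilon_n\|\le\|W_n\|/\nm$. With $\nu_n,x_n,\varepsilon_n$ held fixed, the right side of \eqref{eq:rec} is monotone in $E_n$.

Lemmas \ref{lem:ceiling}--\ref{lem:rest} are pathwise. In them we assume that $\eta\le\eta^*$ and
\begin{equation}\label{eq:path}
\|E_{n_0}\|\le R,\qquad|x_{n_0}|\le R,\qquad\|W_n\|\le\nm\delta\quad(n\ge n_0).
\end{equation}
They do not use $W_{n_0}=0$, and their conclusions at step $n$ use \eqref{eq:path} only up to step $n$. Under \eqref{eq:path},
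\begin{equation}\label{eq:f}
\|\varepsilon_n\|\le\delta,\qquad\min_uE_n(i_0,u)-\delta\le f(Q_n)\le E_n(i_0,v(i_0))+\delta .
\end{equation}

\subsection{Upper bound for the cost estimate}

If $w_r(i_0)$ is finite, then $w_r$ is finite on $S_v$, and it is the least nonnegative solution of the first-step equation
\begin{equation}\label{eq:w}
(1-r/\nu^v)\,w_r=1+P^vw_r .
\end{equation}
Also $m=1+P^vm$. For $r=\min_i\nu^v(i)/(2\|m\|)$ we have $(1-r/\nu^v)2m\ge1+2P^vm$, so iterating the first-step equation from zero shows that $w_r\le2m$. This is the first inequality in \eqref{eq:size}. The second follows from $e^t\ge et$.

Now let $r$ attain the maximum in \eqref{eq:eta}, and write $w=w_r\ge m$. Then
\begin{equation}\label{eq:key}
\eta m_0\le\eta w(i_0)\le r<1,\qquad w-m=P^v(w-m)+rw/\nu^v\ge rw .
\end{equation}
The next lemma is where the threshold enters. It places a decaying ceiling above $x_n$ and shows that the gap below the ceiling cannot shrink faster than at rate $r$. Hence the gap never closes.

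\begin{lemma}\label{lem:ceiling}
Let $c_{n_0}=2R/(\eta m_0)$ and $c_{n+1}=(1-\eta m_0a(n))c_n$. Then $x_n\le2\delta+c_n$ for all $n\ge n_0$.
\end{lemma}

\begin{proof}
Put $\hat x_n=x_n-2\delta$ and $\hat E_n(i)=E_n(i,v(i))+\delta m(i)$ for $i\in S_v$. Write $a=a(n)$, and restrict $\nu_n$ to the pairs $(i,v(i))$. Choose the action $v(j)$ in each minimum in $\Psi$. Then \eqref{eq:rec} and \eqref{eq:f} give
\begin{equation}\label{eq:lin}
\hat E_{n+1}\le\hat E_n+a\nu_n(P^v\hat E_n-\hat E_n-\hat x_n),\qquad f(Q_n)\le\hat E_n(i_0).
\end{equation}
Let $s_n=c_n-\hat x_n$. We prove by induction that
\begin{equation}\label{eq:inv}
s_n\ge0,\qquad\hat E_n\le s_nw-c_nm .
\end{equation}
At $n_0$ we have $s_{n_0}\ge c_{n_0}-R+2\delta\ge0$. By \eqref{eq:key}, $rc_{n_0}\ge2R$ and
\[
s_{n_0}w-c_{n_0}m\ge(rc_{n_0}-R+2\delta)w\ge R+\delta m\ge\hat E_{n_0}.
\]
Suppose that \eqref{eq:inv} holds at $n$. Substitute it in \eqref{eq:lin}, and use \eqref{eq:w} and $\nu_n\ge\nu^v$:
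\[
\hat E_{n+1}\le s_nw-c_nm+as_n\nu_n(1+P^vw-w)\le(1-ar)s_nw-c_{n+1}m .
\]
It remains to show that $s_{n+1}\ge(1-ar)s_n$. If the projection at $-g$ is inactive, then
$\hat x_{n+1}\le\hat x_n+\eta a(s_nw(i_0)-c_nm_0)$, and so $s_{n+1}\ge(1-a\eta w(i_0))s_n$.
If it is active, then $\hat x_{n+1}\le\min\{\hat x_n,0\}\le(1-a\eta m_0)\hat x_n$, and so $s_{n+1}\ge(1-a\eta m_0)s_n$. In both cases \eqref{eq:key} completes the induction.
\end{proof}

\subsection{Concentration bound for both iterations}

From \eqref{eq:h} we get, for $\theta,\ell\ge0$,
\begin{align}
\Psi(\theta h)&\le\theta(h-1),\label{eq:super}\\
\Psi(-\theta h-\ell)&\ge-\theta(h-1)-\ell\qquad\text{if }\theta\le\Delta/H.\label{eq:sub}
\end{align}
For \eqref{eq:super}, choose a greedy action in each minimum. For \eqref{eq:sub}, note that a non-greedy action has $A-\theta h\ge0$, so it cannot attain the minimum. This is why suboptimal policies may be improper.

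Assume from now on that $0<\delta\le\min\{R,\Delta/(8H)\}$, and put
\[
\gamma_0=(8H+3\eta^{-2})R,\qquad\gamma_1=5H\delta,\qquad\mathcal L=\log(\Lambda R/\delta).
\]

\begin{lemma}\label{lem:floor}
We have $E_n\ge-\gamma_0$ and $x_n\le\gamma_0$ for $n\ge n_0$. Moreover $E_n\ge-\gamma_1$ and $x_n\le\gamma_1$ for $n\ge n_1$, where $n_1$ satisfies
\[
b_{n_0}(n_1)\le\frac6{\eta^2\nm}\Big(1+\frac{HR}\Delta\Big)+\Big(\frac1\eta+\frac H{\nm}\Big)\mathcal L+3 .
\]
\end{lemma}

\begin{proof}
If $E_n\ge-\theta h-\ell$ with $0\le\theta\le\Delta/H$ and $\ell\ge0$, then \eqref{eq:rec}, \eqref{eq:sub} and Lemma~\ref{lem:ceiling} give
\[
E_{n+1}\ge-\theta h-\ell+a(n)\nu_n(\theta-3\delta-c_n).
\]
Start with $\ell=R$ and $\theta=\min\{\Delta/H,8R\}\ge8\delta$. The bound $E_n\ge-\theta h-\ell$ is preserved through the following three stages.

\emph{Stage 1.} While $c_n>\delta$, add $a(n)c_n$ to $\ell$. This takes time at most $\mathcal L/\eta+1$. Since $\sum_na(n)c_n\le c_{n_0}/(\eta m_0)$, we keep $\ell\le3R/\eta^2$.

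\emph{Stage 2.} Replace $\ell$ by $(\ell-a(n)\nm\theta/2)^+$ until it vanishes. This takes time at most $6R/(\eta^2\nm\theta)+1$, and $R/\theta\le1+HR/\Delta$.

\emph{Stage 3.} Multiply $\theta-4\delta$ by $1-a(n)\nm/H$ at each step. After time at most $H\mathcal L/\nm+1$ we have $\theta\le5\delta$. Call this step $n_1$.

This proves the bounds on $E_n$. Those on $x_n$ follow from Lemma~\ref{lem:ceiling}.
\end{proof}

\begin{lemma}\label{lem:rest}
Let $l\ge n_0$ and $\gamma\ge\delta$.

(i) If $E_n\ge-\gamma$ and $x_n\le\gamma$ for $n\ge l$, then
$-x_n\le8\kappa\gamma+|x_l|\,e^{-\eta(b_l(n)-2/\nm)^+/2}$ for $n\ge l$.

(ii) If $\delta-x_n\le\gamma$ for $n\ge l$, then
$E_n\le\big(\gamma+\|E_l\|e^{-\nm b_l(n)/H}\big)h$ for $n\ge l$.
\end{lemma}

\begin{proof}
(i) Let $y_n=\gamma-x_n\ge0$. By \eqref{eq:f}, $f(Q_n)\ge-2\gamma$, so
\begin{equation}\label{eq:slow}
y_{n+1}\le y_n+2\eta\gamma a(n).
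\end{equation}
Fix an action $u$ at $i_0$ and let $z_n=E_n(i_0,u)+3\gamma\ge0$. Since $\Psi(E_n)\ge-\gamma$, equation \eqref{eq:rec} gives $z_{n+1}\ge z_n+a(n)\nu_n(i_0,u)(y_n-z_n)$. Put $\rho_n=1-\prod_{j=l}^{n-1}(1-\nm a(j))$. We claim that
\[
z_n\ge\rho_ny_n-2\eta\gamma/\nm .
\]
This holds at $l$, where $\rho_l=0$. If it holds at $n$, then $z_{n+1}\ge\rho_{n+1}y_n+2\eta\gamma a(n)-2\eta\gamma/\nm$, and \eqref{eq:slow} gives it at $n+1$.

Let $l'$ be the first step with $b_l(l')\ge1/\nm$, so that $b_l(l')\le2/\nm$. For $n\le l'$, \eqref{eq:slow} gives $y_n\le|x_l|+8\kappa\gamma$. For $n\ge l'$ we have $\rho_n\ge1/2$, so the claim and \eqref{eq:f} give $f(Q_n)\ge(y_n-8\kappa\gamma)/2$. Either $y_{n+1}\le y_n-\eta a(n)f(Q_n)$, or the projection at $g$ is active and $y_{n+1}\le\gamma$. In both cases
\[
(y_{n+1}-8\kappa\gamma)^+\le(1-\eta a(n)/2)\,(y_n-8\kappa\gamma)^+ ,
\]
which proves (i).

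(ii) If $E_n\le\theta h$ with $\theta\ge\gamma$, then \eqref{eq:rec} and \eqref{eq:super} give
$E_{n+1}\le\big(\theta-a(n)\nm(\theta-\gamma)/H\big)h$. Iterate from $\theta=\gamma+\|E_l\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
First assume \eqref{eq:path}. Apply Lemma~\ref{lem:rest} from $n_0$. Part (i) with $\gamma=\gamma_0$ gives $|x_n|\le9\kappa\gamma_0$. Part (ii) with $\gamma=10\kappa\gamma_0$ then gives $\|E_n\|\le11\kappa H\gamma_0$. Hence
\begin{equation}\label{eq:apriori}
|x_n|,\ \|E_n\|,\ \|Q_n-Q^*\|\ \le\ \Lambda R\qquad(n\ge n_0).
\end{equation}
Next apply part (i) from $n_1$ with $\gamma=\gamma_1$. After a further time of at most $2/\nm+2\mathcal L/\eta+1$, we have $|x_n|\le41\kappa H\delta$ permanently. From that step apply part (ii) with $\gamma=42\kappa H\delta$. After a further time $H\mathcal L/\nm$, we have $\|E_n\|\le43\kappa H^2\delta$ permanently. These times and $b_{n_0}(n_1)$ add up to at most $t^*(R,\delta)$. So \eqref{eq:path} implies \eqref{eq:main2}, and by Lemma~\ref{lem:ceiling} it implies \eqref{eq:main1}.

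(a) Use \eqref{eq:noise} with $s=\nm\delta$ and $D=\nm^2/(4C_0)$, recalling that $\eta<1$. On the event in \eqref{eq:noise}, condition \eqref{eq:path} holds up to $n^\dagger$. If $n^\dagger$ were finite, \eqref{eq:apriori} at $n^\dagger$ would contradict its definition. So \eqref{eq:path} holds at all steps.

(b) Start $W$ at step $0$. From \eqref{eq:algQ}, $\|Q_{n+1}\|\le\|Q_n\|+a(n)(\|k\|+g)$. Thus $n^\dagger=\infty$ if $J_n$ is a large multiple of $1+b_0(n)$. Since $q>2/3$, $a(n)J_n^2$ decays polynomially, and so $\Theta_n\to0$. Lemma~\ref{lem:noise} and the Borel--Cantelli lemma give $W_n\to0$ a.s. On almost every path and for every small $\delta$, condition \eqref{eq:path} therefore holds for some $n_0$ and $R$. Convergence follows from \eqref{eq:main2}.

In particular, the iterates are a.s.\ bounded. Apply Lemma~\ref{lem:noise} again with $J_n$ equal to each large integer in turn. By the Cauchy--Schwarz inequality and $\sum_na(n)^2<\infty$, we now have $\Theta_n=O(\sqrt{a(n)})$. Hence $\|W_n\|=O(\sqrt{a(n)\log n})$ a.s. So there is an a.s.\ finite $C_1>0$ such that $\|W_n\|\le\nm\delta_j$ for $n\ge2^j$, $j\ge1$, where $\delta_j=C_1\sqrt{j2^{-qj}}$.

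Let $R_j=\sup_{n\ge2^j}\max\{\|E_n\|,|x_n|\}$, which tends to zero, and let $K_0=44\kappa H^2$. Then \eqref{eq:path} holds with
\[
n_0=2^j,\qquad\delta=\max\{\delta_j,R_j/(4K_0)\},\qquad R=4K_0\delta .
\]
For large $j$, this $\delta$ is admissible and $t^*(R,\delta)$ is at most
\[
\bar t=\frac{24}{\eta^2\nm}+\Big(\frac3\eta+\frac{2H}{\nm}\Big)\log(4K_0\Lambda).
\]
If $q<1$, or if $q=1$ and $a_0\ge2\bar t$, then $b_{2^j}(2^{j+1})\ge\bar t$ for large $j$. It follows that $R_{j+1}\le\max\{K_0\delta_j,R_j/4\}$. Since $\delta_{j+1}\ge\delta_j/2$, the ratio $R_j/\delta_j$ is bounded, which gives the stated rate.
\end{proof}

\subsection{Oscillation above the critical ratio}

The idea is that for $\eta>\eta^*$, an estimate $\lambda$ rising from below must overshoot $\beta$. The two new states detect the overshoot, amplify it after a delay, and drive $\lambda$ back down to $-g$.

Rescale the costs and iterates so that $g=1$. Then $x=\lambda-\beta$ lies in $[-g_0,2-g_0]$, where $g_0=1+\beta\in(0,2)$. Add states $j_1,j_2$ and the following four pairs. The constants $C,\alpha>0$ and $L>1$ are chosen below.
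\begin{center}
\begin{tabular}{cclll}
pair&state&cost&next state&sampling probability\\\hline
0&$i_0$&$\beta+C$&$j_1$&$1/2$\\
1&$j_1$&$\beta$&$j_2$&$1$\\
2&$j_2$&$\beta$&$i_0$&$1/(L+1)$\\
3&$j_2$&$\beta+\alpha$&$i_0$ with probability $1/L$, else $j_2$&$L/(L+1)$
\end{tabular}
\end{center}
The sampling probabilities of the old actions at $i_0$ are halved. Setting $V^*(j_1)=V^*(j_2)=0$ extends the solution of \eqref{eq:dp}, with $A=C,0,0,\alpha$ on the new pairs. Let $\pi$ be the old stationary law. Counting visits in an excursion from $i_0$ shows that the new frequencies are proportional to
\begin{equation}\label{eq:rates}
\nu(i,u)/\pi(i_0)\ \text{ on the old pairs},\qquad 1,\ 1,\ \tfrac12,\ \tfrac L2\ \text{ on the new pairs}.
\end{equation}
This proves Theorem~\ref{th:sharp}(a).

Multiplying all frequencies by a constant multiplies $\eta^*$ by that constant. So we may change the unit of time to make \eqref{eq:rates} the rates, which we again call $\nu$. The ratio $\eta=\vartheta\eta^*$ is then independent of $C,\alpha,L$. Write $E$ for the errors on the old pairs and $z_0,\dots,z_3$ for those on the new pairs. The mean dynamics are
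\begin{equation}\label{eq:ode}
\begin{aligned}
\dot E&=\nu(\Psi(E)-E-x),&\dot x&=\eta\min\{F(E),\,C+z_0\},\\
\dot z_0&=z_1-z_0-x,&\dot z_1&=\underline z-z_1-x,\\
\dot z_2&=\tfrac12(-z_2-x),&\dot z_3&=\tfrac L2\big((1-1/L)\underline z-z_3-x\big).
\end{aligned}
\end{equation}
Here $\underline z=\min\{z_2,\alpha+z_3\}$, $F(E)$ is the minimum of $A(i_0,u)+E(i_0,u)$ over the old actions, and $x$ is kept in its interval by projection. The vector field is Lipschitz, and the Skorokhod reflection map on an interval is Lipschitz in the uniform norm \cite{KLRS}. So solutions exist, are unique, and depend continuously on the initial point. For a given path $x(\cdot)$, the other equations obey the comparison principle.

Define $\bar h$ like $h$, but maximizing over all actions. It is finite because all policies are proper, and $\Psi(-\theta\bar h)\ge-\theta(\bar h-1)$ for $\theta\ge0$. On the old pairs, the enlargement changes neither $h$ nor $\bar h$. Let $\Omega$ be the compact set where $-3\bar h\le(E,z)\le3h$ and $x$ is in its interval. Since $|x|\le2$, comparison shows that a solution starting in $\Omega$ satisfies
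\begin{equation}\label{eq:inward}
-(2+e^{-c't})\bar h\le(E(t),z(t))\le(2+e^{-c't})h
\end{equation}
for some fixed $c'>0$. In particular $\Omega$ is invariant. On $\Omega$,
\[
z_0\le9,\qquad z_1\le6,\qquad|z_2|\le3,\qquad-3L\le z_3\le6,\qquad|F(E)|\le M,
\]
where $M$ depends only on the old MDP.

By the \emph{old system} we mean the first line of \eqref{eq:ode} with the term $C+z_0$ deleted. Let $\mathcal A=\{(E,x):0\le E\le3h,\ -g_0\le x\le-g_0/2\}$.

\begin{lemma}\label{lem:over}
There are $\alpha\in(0,2)$ and $\mu,\sigma_0,t_0>0$ such that every solution of the old system starting in $\mathcal A$ first reaches $x=\alpha$ at a time $t\le t_0$, and has $\dot x\ge\mu$ on $[t,t+\sigma_0]$.
\end{lemma}

\begin{proof}
As long as $x\le0$ we have $E\ge0$. Hence $x$ is nondecreasing, and
\begin{equation}\label{eq:push}
\dot E(i_0,u)\ge\nu(i_0,u)\big(-x-E(i_0,u)\big)\quad\text{for all }u .
\end{equation}
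Suppose that $y=-x$ stays positive forever. If its limit were positive, \eqref{eq:push} would give $\liminf F(E)>0$, which is impossible. So $y\to0$, and $E\to0$ by comparison with \eqref{eq:super}. Eventually only greedy actions attain the minima. The restriction $E^v$ of $E$ to the pairs $(i,v(i))$, $i\in S_v$, then solves the linear system
\[
\dot E^v=\nu^v(P^vE^v-E^v+y),\qquad\dot y=-\eta E^v(i_0).
\]
We now use a standard argument from oscillation theory \cite{GL}. A nonzero exponential polynomial cannot decay faster than every exponential, so $r_0=\liminf_{t\to\infty}(-\dot y/y)$ is finite. Let
\[
K(s)=\big(e^{-s\,\mathrm{diag}(\nu^v)(I-P^v)}\nu^v\big)(i_0).
\]
This is the intensity of the points $T_1,\dots,T_\tau$, so $\int_0^\infty e^{rs}K(s)\,ds=w_r(i_0)$.

Let $r=0$ or $0<r<r_0$. For a large enough $t'$ we have $y(t-s)\ge e^{rs}y(t)$ whenever $0\le s\le t-t'$. Since $E^v(t')\ge0$, variation of constants gives
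\[
-\dot y(t)\ge\eta\,y(t)\int_0^{t-t'}e^{rs}K(s)\,ds .
\]
Hence $r_0\ge\eta w_r(i_0)\ge\vartheta r$. Taking $r=0$ shows that $r_0>0$. Letting $r\uparrow r_0$ then gives $r_0\ge\vartheta r_0$, a contradiction.

So $x$ reaches $0$, and $F(E)>0$ at that moment by \eqref{eq:push}. The crossing is transversal, so its time is continuous in the initial point. As $\mathcal A$ is compact, the crossing time is bounded and the crossing speed is at least some $2\mu>0$. The function $F(E(t))$ is Lipschitz in $t$, uniformly over these solutions. Choose $\sigma_0$ so small that, for a time $2\sigma_0$ after the crossing, the projection is inactive and $\dot x\ge\mu$. Take $\alpha=\mu\sigma_0$.
\end{proof}

We use this $\alpha$ in the cost of pair 3.

\begin{lemma}\label{lem:cycle}
The constants $C$, $L$ and a number $B>0$ can be chosen so that the following holds with $\mathcal K=\Omega\cap\{z_1\le-B\}$. Every solution of \eqref{eq:ode} starting in $\mathcal K$, or at $(E,z,x)=(0,0,-g_0)$, takes the value $x=-g_0$, then the value $x=\alpha$, and then satisfies $z_1\le-B-1$. All this occurs within a uniformly bounded time.
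\end{lemma}

\begin{proof}
We first claim that there is a time $t_1$, independent of $C$ and $L$, such that holding $x=-g_0$ for time $t_1$ makes $E$, $z_2$ and $z_3$ nonnegative. Indeed, $E\ge-\theta(t)\bar h$ for a function $\theta$ that falls from $3$ to $0$ at a small constant speed. Also $\dot z_2\ge g_0/2$ while $z_2\le0$. Once $z_2\ge0$, we have $\dot z_3\ge Lg_0/2$ while $z_3\le0$, and $z_3\ge-3L$. This proves the claim. The signs persist while $x=-g_0$.

Put $t_2=t_1+3+2/\eta$ and $\sigma_1=g_0/(2\eta M)$. Choose $C$, $B$, $\sigma_2$ and $L$, in this order, so that
\begin{gather*}
C(1-e^{-\sigma_1/2})\ge M+12,\qquad e^{-t}(9-Bt)+7\le-C-1\quad(1\le t\le t_2),\\
\sigma_2=\min\{\sigma_0,1/(B+12)\},\qquad L\mu\sigma_2^3/24>B+8 .
\end{gather*}
Consider a solution starting in $\mathcal K$.

\emph{Step 1: $x$ is driven to its lower limit.} Since $\underline z-x\le5$ and $-x\le2$,
\[
z_0(t)\le e^{-t}\big(z_0(0)+tz_1(0)\big)+7\le-C-1\qquad(1\le t\le t_2).
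\]
So $x$ reaches $-g_0$ by time $1+2/\eta$. It stays there until the first time $t_3>t_2$ at which $z_0=-C$. In particular $E,z_2,z_3\ge0$ on $[t_2-2,t_3]$.

From time $t_2-2$ until $x$ next reaches $\alpha$, comparison gives $z_2\ge-\alpha$ and $z_3\ge-2\alpha$. Hence $|\underline z-x|\le5$. On any interval $[s,s+t]$ in this period,
\begin{equation}\label{eq:filter}
|z_1(s+t)-e^{-t}z_1(s)|\le5,\qquad\big|z_0(s+t)-e^{-t}\big(z_0(s)+tz_1(s)\big)\big|\le7 .
\end{equation}
Since $C>7$ and $\Omega$ is compact, $t_3$ is uniformly bounded.

\emph{Step 2: the new action stops being the minimizer.} Apply \eqref{eq:filter} on $[t_3-2,t_3]$, where $z_0\le0$. This gives $-C\le2e^{-2}z_1(t_3-2)+7\le2z_1(t_3)+17$, so $z_1(t_3)\ge-C/2-9$. Now apply it from $t_3$. Until $x$ reaches $\alpha$,
\[
C+z_0(t_3+t)\ge C\big(1-(1+t/2)e^{-t}\big)-9te^{-t}-7\ge C(1-e^{-t/2})-11 .
\]
The right side is at least $M+1$ for $t\ge\sigma_1$. Since $\dot x\le\eta M$, we have $x\le-g_0/2$ on $[t_3,t_3+\sigma_1]$, and so $(E,x)\in\mathcal A$ at time $t_3+\sigma_1$. From then on $(E,x)$ follows the old system until $x$ reaches $\alpha$. By Lemma~\ref{lem:over} this happens at a uniformly bounded time $t_4$, and $C+z_0(t_4)\ge M+1$.

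The same conclusion holds for the solution from $(0,0,-g_0)$. Its $(E,x)$ starts in $\mathcal A$, and \eqref{eq:filter} holds from time $0$ and gives $C+z_0\ge C-7\ge M+1$.

\emph{Step 3: the overshoot is amplified.} Suppose that $z_1>-B-1$ throughout $[t_4,t_4+\sigma_2]$. Then $\dot z_0\ge-(B+12)$ there, so $C+z_0\ge M$ and $(E,x)$ still follows the old system. Thus $x(t_4+t)\ge\alpha+\mu t$ for $0\le t\le\sigma_2$. The function $\chi(t)=\alpha+z_3(t_4+t)\ge\underline z(t_4+t)$ satisfies
\[
\chi(0)\le8,\qquad\dot\chi\le-\chi/2-L\mu t/2 .
\]
As $\sigma_2\le1$, this gives $\chi(t)\le8-L\mu t^2/8$. Therefore $\dot z_1(t_4+t)\le B+9-L\mu t^2/8$, and
\[
z_1(t_4+\sigma_2)\le7-L\mu\sigma_2^3/24<-B-1 .
\]
This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(b)]
Each passage in Lemma~\ref{lem:cycle} lasts at least $g_0/(\eta M)$. By \eqref{eq:inward}, there is a fixed radius such that every point within that radius of the end of a passage, with $x$ in its interval, belongs to $\mathcal K$.

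Take $n_0=0$, and let $J$ be $2+\|Q^*\|$ plus the largest norm of a point of $\Omega$. Fix a small $s>0$. By \eqref{eq:noise}, the event that $\|W_n\|\le s$ for all $n\le n^\dagger$ has probability tending to one as $N\to\infty$. Also $a(0)\le s$ for large $N$.

On this event, \eqref{eq:rec} and \eqref{eq:algL} form a projected Euler scheme for \eqref{eq:ode} up to step $n^\dagger$, with stepsizes and drift errors $O(s)$. Its piecewise constant interpolation is obtained by applying the Skorokhod map to the accumulated drift in the $x$ coordinate. Consider a time window of bounded length that starts in $\Omega$. By the Lipschitz property of that map and Gronwall's inequality, the scheme stays within $O(s)$ of the solution of \eqref{eq:ode} from the same point, up to step $n^\dagger$. The implied constant is the same for all such windows.

For small $s$, it follows that $n^\dagger$ does not occur during a passage. It also follows that $x_n$ falls below $-g_0/2$ and rises above $\alpha/2$ during the passage, and that the scheme ends the passage in $\mathcal K$. The scheme starts at $(0,0,-g_0)$, so by induction it makes infinitely many passages. Take $c=\min\{g_0,\alpha\}/2$, in the rescaled cost units.
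\end{proof}

\section{Examples and Comparison with RVI Q-learning}

\subsection{Examples}

\emph{An exponential gain.} On $\{1,\dots,d\}$ take two actions, left and right, with costs $0$ and $1$. The chain moves in the chosen direction with probability $2/3$ and in the other with probability $1/3$. A move off either end leaves the state unchanged. Let $i_0=1$ and sample the actions uniformly, so that $\nu\equiv1/(2d)$. The greedy policy always chooses left, with $\Delta=1$, $m_0\le2$ and $H\le3d$. By \eqref{eq:size},
\[
\eta^*\ge\frac1{48d^2}.
\]
For $\eta=1/(48d^2)$, all constants in Theorem~\ref{th:conv}(a) are polynomial in $d$.

In contrast, the policy that always chooses right has mean return time $2^d-1$. Let $Q^*(\lambda)$ be the equilibrium of \eqref{eq:algQ} for frozen $\lambda$. For large $\lambda$, $f(Q^*(\lambda))$ has slope $-(2^d-1)$. The constant ratio result of \cite{CHB} uses a ratio below some $\beta'$ for which $\lambda\mapsto\lambda+\beta'f(Q^*(\lambda))$ is a contraction. This forces $\eta<2/(2^d-1)$.

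\emph{Linearization does not detect the threshold.} In the setting of Theorem~\ref{th:sharp}, the mean dynamics are linear near the solution. An eigenvalue $s$ with nonnegative real part would satisfy
\[
s+\eta\int_0^\infty e^{-st}K(t)\,dt=0 .
\]
No real $s\ge0$ does so. For nonreal $s$, taking imaginary parts gives $1\le\eta\int_0^\infty tK(t)\,dt$, and the right side is at most $\vartheta/e$ by \eqref{eq:size}. So for $1<\vartheta<e$, the permanent oscillation coexists with a locally exponentially stable solution.

\subsection{RVI Q-learning}

The experiments in \cite{HB} suggested that RVI Q-learning has the advantage on well connected chains, and that this advantage shrinks on sparser ones. Two extreme cases make this precise for the mean dynamics. In both there is one action per state and $\nu\equiv1/d$. With transition matrix $P$, the RVI error obeys $\dot E=\nu(PE-E-E(i_0))$. Its eigenvalues are $-\nu$ and the numbers $\nu(\omega-1)$, where $\omega\ne1$ ranges over the eigenvalues of $P$.

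Suppose first that $p(j|i)=1/d$ for all $i,j$. Then RVI converges at rate $\nu$. For SSP, $w_r=(1/d-r/\nu)^{-1}$, so $\eta^*=\nu/(4d^2)$. Two of its eigenvalues solve $s^2+\nu s/d+\eta\nu=0$. Its rate is therefore at most $\nu/(2d)$ for every $\eta$, and raising $\eta$ beyond $\eta^*$ only adds oscillation. This suggests an explanation for the transients seen in \cite{HB} on dense random chains.

On the deterministic cycle of length $d$, the order is reversed for large $d$. The rate of RVI is at most $\nu(1-\cos(2\pi/d))\le2\pi^2\nu/d^2$. For SSP with $\eta=\eta^*$, apply \eqref{eq:inv} with $\delta=0$ to the noiseless linear recursion and to its negative. All errors decay at rate at least $\eta^*d$, which is at least $\nu/(4d)$ by \eqref{eq:size}. So each algorithm can be faster than the other by a factor of order $d$.

The construction in Theorem~\ref{th:sharp} uses unequal sampling frequencies, which matter because all pairs share the stepsize $a(n)$, as in \cite{HB,CHB}. We leave open the exact threshold when all pairs are updated at the same rate, as in the synchronous algorithm.

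\end{document}
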